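\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Existence, Relaxation and Necessary Optimality Conditions for Optimal Control Problems with Regular Equilibrium Constraints of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} This paper studies optimal control problems with equilibrium constraints (OCPECs) in which a constraint may have to be differentiated any number of times before the control appears. The data are smooth and the control set is convex. We assume throughout a regularity condition which, for unconstrained controls, is the MPEC linear independence condition for the differentiated constraints. The bounded slope condition may then fail, and so may the classical relaxation theorem and the classical Weierstrass condition. We show that the convex hull of the velocity set has to be replaced by a set of mean velocities of closed loops, which we call the loop hull. For a compact control set, the trajectories are closed under uniform convergence if and only if the loop hull lies in the velocity set at every consistent state. This gives an existence theorem without convexity. The loop hull then also gives the exact relaxation: on every horizon if all orders are at most one, and on a short horizon from a consistent state in general. The restriction on the horizon is necessary at order two. For a bounded optimal control, a fixed initial state and a convex target, we prove a Fritz John maximum principle with integrable multipliers and a Weierstrass condition over the loop hull, with no assumption on the set of contact times. Finally, for linear problems of a fixed size, both the existence of an optimal control and this Weierstrass condition are undecidable.

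\medskip
\noindent{\bf Key Words.} Optimal control problem with equilibrium constraints, higher-order constraint, existence, relaxation, maximum principle, undecidability.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification.} 49J21, 49J45, 49K21, 90C33.

\section{Introduction}

Let $\phi:\R^n\times\R^m\to\R^n$ be a dynamic function, $U\subseteq\R^m$ a control set and $E\subseteq\R^n$ a target. We consider the problem
\begin{align*}
{\rm (OCPEC)}\qquad \min\quad & f(x(T))\\
{\rm s.t.}\quad & \dot x=\phi(x,u),\quad u\in U &&\text{a.e. on }[0,T],\\
& g(x,u)\le0,\quad h(x,u)=0 &&\text{a.e. on }[0,T],\\
& 0\le G(x,u)\perp H(x,u)\ge0 &&\text{a.e. on }[0,T],\\
& x(0)=x_0,\quad x(T)\in E.
\end{align*}
Smooth running costs and smooth time dependence can be included by adding states. An arc is called a \emph{trajectory} if, with some measurable control, it satisfies all the constraints except possibly the boundary conditions. We write $V(x)$ for the set of velocities $\phi(x,u)$ that the pointwise constraints allow at $x$.

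This class of problems was introduced by Guo and Ye \cite{GY}, who were motivated by the differential variational inequalities of Pang and Stewart \cite{PS}. Their paper leaves two basic difficulties open.

The first is existence. Filippov's theorem \cite{Fil} needs $V(x)$ to be convex, and complementarity usually destroys convexity. Guo and Ye asked for other ways to prove existence and suggested relaxed controls \cite{Warga} as an alternative.

The second is the bounded slope condition of Clarke and de Pinho \cite{CP}, on which all their necessary conditions rest. It requires the state part of each normal to the constraint set to be dominated by the control part. It therefore fails for the simplest contact condition $0\le x_1\perp u_2\ge0$, where a gap is complementary to a force. In such models a constraint has positive \emph{order}: it must be differentiated before the control appears.

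Later work on general OCPECs \cite{LY,VBP} stays within the bounded slope framework. Constraints of positive order have been treated in other settings, each with its own restriction. Results for sweeping processes, such as \cite{HM}, use the normal cone structure of the dynamics. The theory of higher-order state constraints \cite{HSV,BH} deals with inequalities, whereas complementarity also imposes equalities on an unknown set of times. The hybrid and regional maximum principles of \cite{DK,BBT} require finitely many switchings, although optimal switchings can accumulate \cite{CO}. As for relaxation, it is known that state constraints can cause gaps \cite{AKR}, and that on a single interface one has to distinguish regular from singular convex combinations of velocities \cite{BBC}. We are not aware of an earlier description of the limits of trajectories under several complementarity constraints of positive order.

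In this paper we address both difficulties with one construction. Freeze the state at $x$, and let the active constraints of positive order leave zero and return to it while complementarity is kept exactly. The closure of the set of mean velocities of these loops is the \emph{loop hull} $\cL(x)$. Under the smoothness and regularity conditions in Assumptions \ref{a:order} and \ref{a:cq}, we prove the following.
\begin{itemize}
\item For compact $U$, the trajectories are closed under uniform convergence if and only if $\cL(x)\subseteq V(x)$ at every consistent state (Theorem \ref{t:closure}). This is the exact substitute for convexity in Filippov's argument.
\item For compact $U$, the inclusion $\dot x\in\cL(x)$ is the exact relaxation. This holds on every horizon if the orders are at most one, and on a short horizon from a consistent state for arbitrary orders (Theorem \ref{t:relax}).
\item For convex $E$, every $W^{1,1}$ local minimizer with a bounded control satisfies a maximum principle whose Weierstrass condition holds over $\cL(x^*(t))$ (Theorem \ref{t:pmp}). The contact times may form any closed set.
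\item For linear data of a fixed size, no algorithm decides whether an optimal control exists, or whether this Weierstrass condition holds (Theorem \ref{t:undec}).
\end{itemize}
Assumption \ref{a:cq} requires enough controls to steer the active constraints independently, so it does not cover every problem with bounded slope. States are absolutely continuous, as in \cite{GY}, so impacts are not considered.

Several tools are borrowed. The loop hull is modelled on Morrey's quasiconvexity \cite{Mor}, and the proof of Theorem \ref{t:closure} uses blow-up as in \cite{FM}. The insertion of time intervals and the use of multipliers in $(L^\infty)^*$ go back to Dubovitskii and Milyutin \cite{DM}. Adjoining the differentiated constraints is the indirect method surveyed in \cite{HSV}. What makes these tools work here is that multiplying a constraint function by a nonnegative function of time preserves complementarity.

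Section 2 introduces the assumptions and the loop hull. Section 3 treats existence and relaxation, and Section 4 the maximum principle. Section 5 contains the undecidable linear example.

\section{Preliminaries and preliminary results}

We write $\|\cdot\|$ for the Euclidean norm, $\nabla$ for the transposed Jacobian, $\cN$ for the normal cone to a convex set and $\one_Z$ for the indicator function of $Z$. The letter $C$ denotes constants that may change from line to line. The \emph{jet} of $\eta\in W^{r,\infty}$ is $(\eta,\eta',\dots,\eta^{(r-1)})$, and $W^{0,\infty}=L^\infty$. We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere on its zero set.

\subsection{Orders and the constraint qualification}

Put $y:=(-g,h,G,H)$, with values in $\R^d$. The pointwise constraints read $u\in U$ and $y(x,u)\in\cK$, where
\[
\cK:=\R^{l_1}_+\times\{0\}^{l_2}\times\{(a,b)\in\R^l\times\R^l:0\le a\perp b\ge0\}.
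\]
From now on $g,h,G,H$ enter only through $y$. Write $b\preceq a$ if $b\ge0$ and $b_j=0$ whenever $a_j=0$. The set $\cK\subseteq\R^d_+$ is closed, and
\begin{equation}\label{hered}
a\in\cK,\quad b\preceq a\quad\Longrightarrow\quad b\in\cK.
\end{equation}

\begin{assu}\label{a:order}
The maps $\phi$ and $f$ are $C^1$, $U$ is closed and convex, and $E$ is closed. Each $y_j$ has an order $r_j\ge0$ and an associated $C^1$ function $w_j(x,u)$ as follows. If $r_j=0$, then $y_j=w_j$. If $r_j\ge1$, there are $C^1$ functions $\xi_j=(\xi_j^0,\dots,\xi_j^{r_j-1})$ of $x$ alone such that, on $\R^n\times U$,
\[
y_j=\xi_j^0,\qquad \langle\nabla\xi_j^k,\phi\rangle=\xi_j^{k+1}\quad(k<r_j-1),\qquad \langle\nabla\xi_j^{r_j-1},\phi\rangle=w_j.
\]
\end{assu}

Along a trajectory, $y_j$ thus has jet $\xi_j(x)$ and $r_j$th derivative $w_j(x,u)$. Let
\begin{gather*}
P:=\{j:r_j\ge1\},\qquad S:=\{(x,u)\in\R^n\times U:y(x,u)\in\cK\},\qquad S(x):=\{u:(x,u)\in S\},\\
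V(x):=\phi(x,S(x)),\qquad J(x,u):=\{j:y_j(x,u)=0\},\qquad A(x):=\{j\in P:y_j(x)=0\}.
\end{gather*}
A state $x$ is \emph{consistent} if $S(x)\ne\emptyset$ and $\xi_j(x)=0$ for all $j\in A(x)$.

\begin{assu}[Regularity]\label{a:cq}
For every $(x,u)\in S$, with $J=J(x,u)$,
\[
0\in{\rm int}\,\big\{w_J(x,u)+\nabla_uw_J(x,u)^\top(u'-u):\ u'\in U\big\}\quad\text{in }\R^J.
\]
\end{assu}

Both assumptions are in force throughout the paper. If $U=\R^m$, Assumption \ref{a:cq} says that the gradients $\nabla_uw_j$, $j\in J(x,u)$, are linearly independent. If moreover all orders are zero, it is the MPEC LICQ of \cite[Theorem 3.3]{GY}, imposed on $S$.

\begin{lem}\label{l:unif}
Let $\Sigma\subseteq S$ be compact. There are $\rho,\delta,C>0$ and, for each $z=(\bar x,u)\in\Sigma$, an index set $J_z$ and an affine map $R_z:\R^{J_z}\to\R^m$, both Borel in $z$, such that $y_j(z)\ge\rho$ for $j\notin J_z$ and, for $\|b\|\le\delta$,
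\[
R_z(b)\in U,\qquad \|R_z(b)\|\le C,\qquad w_{J_z}(z)+\nabla_uw_{J_z}(z)^\top(R_z(b)-u)=b.
\]
\end{lem}
\begin{proof}
Fix $z'\in\Sigma$ and let $J=J(z')$. Choose $|J|+1$ points of $U$ which the affine map in Assumption \ref{a:cq} sends to the vertices of a simplex with $0$ in its interior. For $z$ near $z'$, the corresponding map at $z$ sends the same points to the vertices of a simplex that contains a fixed ball about $0$. Let $J_z=J$, and let $R_z$ send these vertices back to the chosen points. The functions $y_j$, $j\notin J$, have a positive lower bound near $z'$. A finite covering of $\Sigma$, made disjoint, completes the proof.
\end{proof}

The next lemma says that shrinking $w$ by the factor $1-\alpha$ leaves room for corrections of size proportional to $\alpha$.

\begin{lem}\label{l:corr}
In the setting of Lemma \ref{l:unif}, there are $\alpha_0\in(0,1)$ and $c,C>0$ with the following property. For $z=(\bar x,u)\in\Sigma$, $0<\alpha\le\alpha_0$, $\|x-\bar x\|<c\alpha$ and $e\in\R^{J_z}$ with $\|e\|<c\alpha$, there is $\Theta=\Theta_z^\alpha(x,e)\in U$ such that
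\begin{equation}\label{corr}
w_{J_z}(x,\Theta)=(1-\alpha)w_{J_z}(z)+e,\qquad \|\Theta-u\|\le C\alpha,\qquad y_j(x,\Theta)>0\quad(j\notin J_z).
\end{equation}
The map $\Theta$ is Borel in all variables and $C^1$ in $(x,e)$. For fixed $\alpha$ its derivative is bounded uniformly in $z$.
\end{lem}
\begin{proof}
Let $J=J_z$ and $\Theta=u+\alpha(R_z(b)-u)$ with $\|b\|\le\delta$. Then $\Theta\in U$ and
\[
w_J(x,\Theta)-(1-\alpha)w_J(z)=\alpha\big(b+N(x,b)\big),
\]
where $\alpha N=w_J(x,\Theta)-w_J(z)-\nabla_uw_J(z)^\top(\Theta-u)$. Uniformly in $z$, we have $\|N\|\le Cc+o(1)$ and $\|\nabla_bN\|=o(1)$ as $\alpha\to0$. For small $c$ and $\alpha_0$, the map $b\mapsto e/\alpha-N(x,b)$ is therefore a $\frac12$-contraction from the ball of radius $\delta$ into the ball of radius $\delta/2$. Its fixed point defines $\Theta$. Measurability follows from the fixed point iteration, and differentiability from the implicit function theorem. The last inequality in \eqref{corr} holds for small $\alpha_0$ because $y_j(z)\ge\rho$.
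\end{proof}

We shall always take $e_j=0$ when $r_j=0$. Then \eqref{corr} shows that
\begin{equation}\label{sign0}
y_j(x,\Theta)\ \text{has the same sign as}\ y_j(z)\quad\text{whenever }r_j=0.
\end{equation}

\subsection{The loop hull}

\begin{defi}
A \emph{loop at $x$} consists of a bounded measurable $u:[0,1]\to U$ and a function $\eta:[0,1]\to\R^d$ such that, almost everywhere,
\begin{itemize}
\item[(a)] $\eta(s)\in\cK$;
\item[(b)] $\eta_j(s)=y_j(x,u(s))$ for $j\notin A(x)$;
\item[(c)] $\eta_j^{(r_j)}(s)=w_j(x,u(s))$ for $j\in A(x)$, where $\eta_j\in W^{r_j,\infty}$ has zero jet at $0$ and at $1$.
\end{itemize}
Its \emph{mean velocity} is $\int_0^1\phi(x,u(s))\,ds$. The \emph{loop hull} $\cL(x)$ is the closure of the set of mean velocities of all loops at $x$.
\end{defi}

By \eqref{hered}, a loop satisfies $u(s)\in S(x)$ a.e. It can be rescaled to an interval of any length $\theta$, by multiplying $\eta_j$ by $\theta^{r_j}$ for $j\in A(x)$. Hence loops can be concatenated and repeated, and $\cL(x)$ is convex. Clearly $\cL(x)\subseteq{\rm clco}\,V(x)$, with equality if $A(x)=\emptyset$. Every $q\in\cL(x)$ satisfies
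\begin{equation}\label{tang}
\langle\nabla\xi_j^k(x),q\rangle=\xi_j^{k+1}(x)\quad(j\in P,\ k<r_j-1),\qquad \langle\nabla\xi_j^{r_j-1}(x),q\rangle=0\quad(j\in A(x)).
\end{equation}

Loops are defined with a frozen state, but they can be turned into short trajectories.

\begin{lem}\label{l:insert}
Let $\bar x$ be consistent, $q\in\cL(\bar x)$ and $\gamma>0$. There is a $C^1$ map $\Gamma(\eps,x)$, defined near $(0,\bar x)$, with the following properties.
\begin{itemize}
\item[\rm(a)] $\Gamma(0,x)=x$. The field $v(x):=\partial_\eps\Gamma(0,x)$ is $C^1$, $v(\bar x)\in\cL(\bar x)$ and $\|v(\bar x)-q\|<\gamma$.
\item[\rm(b)] Let $\eps>0$ and $\xi_j(x)=0$ for all $j\in A(\bar x)$. Then a trajectory of duration $\eps$, with a control bounded independently of $(\eps,x)$, joins $x$ to $\Gamma(\eps,x)$. Moreover $\xi_j(\Gamma(\eps,x))=0$ for all $j\in A(\bar x)$.
\end{itemize}
\end{lem}
\begin{proof}
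Take a loop $(u,\eta)$ with mean velocity within $\gamma/2$ of $q$. Apply Lemma \ref{l:corr} to the essential range of $(\bar x,u(\cdot))$ and put $\Theta(s,x):=\Theta^\alpha_{(\bar x,u(s))}(x,0)$. Let $\Gamma(\eps,x)$ be the value at $s=1$ of the solution of $X'=\eps\phi(X,\Theta(s,X))$, $X(0)=x$. Then $v(x)=\int_0^1\phi(x,\Theta(s,x))\,ds$. The control $\Theta(\cdot,\bar x)$ again defines a loop, so (a) holds for small $\alpha$.

For (b), use the time $t=\eps s$. For $j\in A(\bar x)$, \eqref{corr} and the zero initial jet give $y_j=(1-\alpha)\eps^{r_j}\eta_j(t/\eps)$ along the solution. For $j\in P\setminus A(\bar x)$, both $y_j$ and $\eta_j$ are positive. Together with \eqref{sign0}, this gives $y\preceq\eta(t/\eps)$, so $y\in\cK$.
\end{proof}

\section{Existence and relaxation for OCPEC}

In this section $U$ is compact. A solution of $\dot x(t)\in\cL(x(t))$ a.e. is called a \emph{relaxed arc}.

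\begin{thm}\label{t:closure}
Let Assumptions \ref{a:order} and \ref{a:cq} hold and let $U$ be compact.
\begin{itemize}
\item[\rm(a)] Every uniform limit of trajectories is a relaxed arc.
\item[\rm(b)] The set of trajectories is closed in $C([0,T];\R^n)$ for every $T>0$ if and only if
\begin{equation}\label{LC}
\cL(x)\subseteq V(x)\quad\text{for every consistent }x.
\end{equation}
\end{itemize}
\end{thm}
\begin{proof}
(a) Let trajectories $x_i$, with controls $u_i$, converge uniformly to $x$. Then $x$ is Lipschitz, $S(x(t))\neq\emptyset$ for all $t$, and $y_j(x(\cdot))\in W^{r_j,\infty}$ has jet $\xi_j(x(\cdot))$ for $j\in P$. At almost every $\tau$, the arc $x$ is differentiable, $\bar x:=x(\tau)$ is consistent, and
\begin{equation}\label{small}
\xi_j^k(x(\tau+h))=o(|h|^{r_j-k})\qquad(j\in A:=A(\bar x),\ 0\le k<r_j).
\end{equation}
Fix such a $\tau<T$ and a sequence $h_i\downarrow0$. Pass to a subsequence of $(x_i)$ for which $\|x_i-x\|_\infty=o(h_i^r)$, where $r=\max\{1,r_1,\dots,r_d\}$. For $s\in[0,1]$ and $j\in A$, put
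\[
z_i(s):=(x_i,u_i)(\tau+h_is),\qquad \eta_{ij}(s):=h_i^{-r_j}y_j(z_i(s)).
\]
Then $\eta_{ij}^{(r_j)}=w_j(z_i)$, the jet of $\eta_{ij}$ tends to zero uniformly, and $\int_0^1\phi(z_i)\,ds\to\dot x(\tau)$. We turn $z_i$ into a loop in three steps.

First we freeze the state. There are $u_i'(s)\in U$ such that $y(\bar x,u_i'(s))\preceq y(z_i(s))$ and $(\bar x,u_i')-z_i\to0$ in $L^\infty$. This follows by compactness. Any sequence in $S$ whose states tend to $\bar x$ has a convergent subsequence along which the set of vanishing $y_j$ is constant, and these $y_j$ also vanish at the limit.

Next we cut off. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. There are $u_i''(s)\in U$, equal to $u_i'(s)$ where $\chi(s)=1$, such that
\[
y(\bar x,u_i'')\preceq y(\bar x,u_i'),\qquad w_A(\bar x,u_i'')=\chi\,w_A(\bar x,u_i').
\]
Indeed, apply Lemma \ref{l:corr} with $\Sigma=\{\bar x\}\times S(\bar x)$. The map $u\mapsto\Theta^\alpha_{(\bar x,u)}(\bar x,0)$ preserves the signs of all $y_j$ and multiplies $w_A$ by $1-\alpha$. Iterating it gives any factor in $(0,1)$, and a limit gives the factor $0$. Both $u_i'$ and $u_i''$ can be selected measurably.

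Finally we correct. Put $e_j:=(\chi\eta_{ij})^{(r_j)}-\chi w_j(\bar x,u_i')$ for $j\in A$, and $e_j:=0$ otherwise. Then $e\to0$ in $L^\infty$ as $i\to\infty$. For fixed $\alpha$ and large $i$ we may therefore define
\[
\hat u:=\Theta^\alpha_{(\bar x,u_i'')}\big(\bar x,(1-\alpha)e\big).
\]
Let $\hat\eta_j=(1-\alpha)\chi\eta_{ij}$ for $j\in A$, and $\hat\eta_j=y_j(\bar x,\hat u)$ otherwise. Then $\hat\eta_j^{(r_j)}=w_j(\bar x,\hat u)$ for $j\in A$, and $\hat\eta\preceq y(z_i)$. So $(\hat u,\hat\eta)$ is a loop at $\bar x$. Its mean velocity differs from $\dot x(\tau)$ by at most $C\alpha+C\,{\rm meas}\{\chi\ne1\}+o(1)$. Hence $\dot x(\tau)\in\cL(\bar x)$.

(b) If \eqref{LC} holds, the proof of (a) shows that every uniform limit satisfies $\dot x\in V(x)$ a.e. Filippov's selection lemma then provides a control.

Conversely, let $\bar x$ be consistent and $q\in\cL(\bar x)\setminus V(\bar x)$. The graph of $V$ is closed. For small $\gamma$, Lemma \ref{l:insert} therefore gives a field with $v(x)\notin V(x)$ for all $x$ near $\bar x$. Iterating $\Gamma(\eps,\cdot)$ from $\bar x$ produces trajectories. Since $\Gamma(\eps,x)=x+\eps v(x)+o(\eps)$ locally uniformly, they converge on a short interval to the solution of $\dot x=v(x)$, $x(0)=\bar x$. This solution is not a trajectory.
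\end{proof}

We next prove the converse of Theorem \ref{t:closure}(a). The first step produces processes that satisfy complementarity exactly and the remaining relations approximately.

\begin{lem}\label{l:approx}
Let $x$ be a relaxed arc on $[0,T]$ and $\gamma>0$. There are a measurable $z(t)=(\bar x(t),u(t))\in S$ and a function $\eta$, with $\eta(t)\in\cK$ a.e., with the following properties. For $r_j=0$, $\eta_j=y_j(z)$. For $j\in P$, $\eta_j\in W^{r_j,\infty}$ has initial jet $\xi_j(x(0))$. The quantities
\[
\|\bar x-x\|,\qquad |\eta_j-y_j(x)|,\quad |\eta_j^{(r_j)}-w_j(z)|\quad(j\in P),\qquad \Big\|x(t)-x(0)-\int_0^t\phi(z)\Big\|
\]
are at most $\gamma$ almost everywhere.
\end{lem}
\begin{proof}
By \eqref{tang}, for $j\in P$ the function $\bar y_j:=y_j(x(\cdot))$ lies in $W^{r_j,\infty}$ and has jet $\xi_j(x(\cdot))$. Almost every $\tau$ is a Lebesgue point of $\dot x$ with $\dot x(\tau)\in\cL(x(\tau))$, and is a density point of the closed set
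\[
Z_\tau:=\{t:\ \xi_j(x(t))=0\ \text{for all }j\in A(x(\tau))\}.
\]
Fix such a $\tau$ and $\beta\in(0,1)$. Choose a loop $u_\tau$ at $x(\tau)$ with mean velocity within $\beta$ of $\dot x(\tau)$. For $j\in P$, the mean of $w_j(x(\tau),u_\tau)$ is then within $C\beta$ of $\bar y_j^{(r_j)}(\tau)$. After replacing the loop by a sufficiently rapid repetition of itself, we have
\begin{equation}\label{mom}
\Big|\int_0^1s^k\big[w_j(x(\tau),u_\tau(s))-\bar y_j^{(r_j)}(\tau)\big]ds\Big|\le C\beta\qquad(0\le k<r_j),
\end{equation}
with $C$ independent of $\tau$.

Take a small $h\in(0,\beta)$ with $\tau+h\in Z_\tau$. On $[\tau,\tau+h]$ put $z(t):=(x(\tau),u_\tau((t-\tau)/h))$. For $j\in A(x(\tau))$ and for $r_j=0$, let $\eta_j$ be given by the rescaled loop. For each remaining $j$, let $\eta_j$ have the jet of $\bar y_j$ at $\tau$, and let $\eta_j^{(r_j)}-w_j(z)$ be the $L^2$ projection of $\bar y_j^{(r_j)}-w_j(z)$ onto the polynomials of degree less than $r_j$. For small $h$ this polynomial is bounded by $C\beta$, by \eqref{mom}, and $\eta_j>0$.

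Thus $\eta\in\cK$ a.e. on the interval, and for every $j\in P$ the jets of $\eta_j$ and $\bar y_j$ agree at both ends. For small $h$ we also have $\|\int_\tau^{\tau+h}(\dot x-\phi(z))\|\le2\beta h$.

By Vitali's theorem, countably many disjoint intervals of this kind cover almost all of $[0,T]$. Put $\eta_j=\bar y_j$ elsewhere. Then $\eta_j\in W^{r_j,\infty}$, because $\eta_j-\bar y_j$ is a sum of functions with disjoint supports, zero boundary jets and uniformly bounded $r_j$th derivatives. All four quantities are $O(\beta)$.
\end{proof}

\begin{thm}\label{t:relax}
Let Assumptions \ref{a:order} and \ref{a:cq} hold and let $U$ be compact. The relaxed arcs on $[0,T]$ from $x_0$ are exactly the uniform limits of trajectories from $x_0$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] the orders are arbitrary, $x_0$ is consistent, and $T\le T_0$ for some $T_0>0$ depending on $x_0$;
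\item[\rm(b)] all orders are at most one, and $T$ is arbitrary.
\end{itemize}
\end{thm}
\begin{proof}
By Theorem \ref{t:closure}(a), it suffices to approximate a given relaxed arc $x$.

(a) Apply Lemma \ref{l:corr} to $\Sigma=\{(x',u)\in S:\|x'-x_0\|\le1\}$. There is a constant $C_1$ such that $\|\phi(x',\Theta^\alpha_z(x',e))-\phi(z)\|\le C_1\alpha$. Choose a closed ball about $x_0$, of radius at most one, on which $y_j<\rho$ for $j\in A(x_0)$ and $y_j>0$ for $j\in P\setminus A(x_0)$. Choose $T_0$ so that $C_1T_0\le c/4$ and all relaxed arcs from $x_0$ stay in the ball of half that radius.

Fix a small $\alpha$, and take $(z,\eta)$ from Lemma \ref{l:approx} with $\gamma\ll\alpha$. Solve
\[
\dot{\hat x}=\phi\big(\hat x,\Theta^\alpha_{z(t)}(\hat x,e(t))\big),\qquad \hat x(0)=x_0,\qquad e_j:=(1-\alpha)\big(\eta_j^{(r_j)}-w_j(z)\big).
\]
As long as $\|\hat x-x\|\le c\alpha/2$, the right-hand side is defined and $\|\hat x-x\|\le C_1\alpha T_0+\gamma<c\alpha/2$. So the solution exists on $[0,T]$.

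We have $A(x_0)\subseteq J_{z(t)}$, and the initial jets of these constraints vanish. Hence $y_j(\hat x)=(1-\alpha)\eta_j$ for $j\in A(x_0)$. For the other $j\in P$, both $y_j(\hat x)$ and $\eta_j$ are positive. By \eqref{sign0} and \eqref{hered}, $\hat x$ is a trajectory. Now let $\alpha\to0$.

(b) At order one, the factor $1-\alpha$ can be obtained by slowing down time, and $\alpha$ may then grow with $t$. Apply Lemma \ref{l:corr} to the set $\Sigma$ of points of $S$ whose state is within distance one of $x([0,T])$. Put
\[
L:=1+\max_\Sigma\|w\|,\qquad \eps:=\min\Big\{1,\frac{c}{4L\sqrt d}\Big\},\qquad \alpha(t):=\alpha_1\exp(kt),\qquad s(t):=\int_0^t(1-\alpha).
\]
We choose $k$ large, then $\alpha_1$ small, and then $\gamma\ll\alpha_1/k$. Take $(z,\eta)$ from Lemma \ref{l:approx}, and let a tilde denote composition with $s$. For $j\in P$, put $\Delta_j:=y_j(\hat x)-\tilde\eta_j$ and
\[
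e_j(t,\hat x):=(1-\alpha)\big(\dot\eta_j\circ s-w_j(\tilde z)\big)-L\eps\alpha\ {\rm sat}\Big(\frac{\Delta_j}{\eps\alpha\tilde\eta_j}\Big).
\]
Here sat is the projection onto $[-1,1]$, and the last term is omitted when $\tilde\eta_j(t)=0$. Let $\hat x$ be a Carath\'eodory solution of
\[
\dot{\hat x}=\phi\big(\hat x,\Theta^{\alpha(t)}_{\tilde z(t)}(\hat x,e(t,\hat x))\big),\qquad \hat x(0)=x_0,
\]
where only the components of $e$ in $J_{\tilde z(t)}$ are used. As long as $\|\hat x-\tilde x\|\le c\alpha/2$, the right-hand side is defined and
\begin{equation}\label{err}
\|\hat x(t)-\tilde x(t)\|\le C\int_0^t\alpha+\gamma\le C'\alpha(t)/k,
\end{equation}
with $C'$ independent of $k$. For large $k$ the solution therefore exists on $[0,T]$, and $|\Delta_j|\le\eps\alpha\rho/2$.

We claim that $|\Delta_j|\le\eps\alpha\tilde\eta_j$ on $[0,T]$. This holds at $t=0$. It also holds when $j\notin J_{\tilde z(t)}$, since then $\tilde\eta_j\ge\rho/2$. So at almost every point where it fails, we have $j\in J_{\tilde z(t)}$, and \eqref{corr} shows that $\dot\Delta_j$ equals the last term of $e_j$. If $\tilde\eta_j>0$ there, then
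\[
\frac{d}{dt}|\Delta_j|=-L\eps\alpha\le\frac{d}{dt}(\eps\alpha\tilde\eta_j).
\]
If $\tilde\eta_j=0$, both derivatives vanish almost everywhere. Hence $|\Delta_j|-\eps\alpha\tilde\eta_j$ is nonincreasing wherever it is positive, which proves the claim.

Since $\eps\alpha<1$, the functions $y_j(\hat x)$ and $\tilde\eta_j$ have the same sign. By \eqref{sign0} and \eqref{hered}, $\hat x$ is a trajectory. By \eqref{err}, it converges to $x$ as $\alpha_1\to0$.
\end{proof}

\begin{cor}\label{c:exist}
Let Assumptions \ref{a:order} and \ref{a:cq} hold, let $U$ be compact, and let $\|\phi(x,u)\|\le C(1+\|x\|)$ on $S$. Suppose that the OCPEC is feasible.
\begin{itemize}
\item[\rm(a)] If \eqref{LC} holds, then the OCPEC has an optimal solution.
\item[\rm(b)] In either case of Theorem \ref{t:relax}, the minimum of $f(x(T))$ over the relaxed arcs with $x(0)=x_0$ and $x(T)\in E$ is attained. If $E=\R^n$, it equals the infimum of the OCPEC.
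\end{itemize}
\end{cor}
\begin{proof}
By Gronwall's lemma and the Arzel\`a--Ascoli theorem, the trajectories from $x_0$ have compact closure. Apply Theorems \ref{t:closure} and \ref{t:relax}.
\end{proof}

Convexity of $V(x)$ implies \eqref{LC}. The first example below shows that \eqref{LC} is strictly weaker, and that ordinary relaxed controls can give the wrong value. The second shows that Theorem \ref{t:relax}(b) does not extend to order two.

\begin{ex}\label{e:gap}
Minimize $x_2(1)$ subject to
\[
\dot x_1=u_1,\quad \dot x_2=-u_1u_2,\quad u\in[-1,1]^2,\quad 0\le x_1\perp u_2\ge0,\quad x(0)=0.
\]
Here $w=(u_1,u_2)$, so Assumption \ref{a:cq} holds. Along every trajectory and every loop, $u_1u_2=0$ a.e. Hence the optimal value is $0$. Also $\cL(x)=V(x)$ if $x_1>0$, and $\cL(x)=\{0\}$ if $x_1=0$, so \eqref{LC} holds. But for $x_1=0$ the set ${\rm co}\,V(x)$ contains
\[
(0,-\tfrac12)=\tfrac12(1,-1)+\tfrac12(-1,0).
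\]
So the convexified problem has value at most $-\frac12$.
\end{ex}

\begin{ex}
Let $T=1$, $U=[-1,1]^3$, $x_0=(\frac12,-1,0,0)$ and
\[
\dot x_1=x_2,\quad \dot x_2=u_1-\frac{x_3^2}{2+2x_3^2},\quad \dot x_3=u_2-u_3,\quad \dot x_4=u_2+u_3,
\]
with the constraints $x_1\ge0$ and $0\le u_2\perp u_3\ge0$. Both assumptions hold and $x_0$ is consistent. The condition $x_1(1)\ge0$ forces $\dot x_2=1$ a.e. Hence $x_3\equiv0$, and so $x_4\equiv0$, along every trajectory from $x_0$. Yet $(\frac12(1-t)^2,\,t-1,\,0,\,t)$ is a relaxed arc.
\end{ex}

\section{Necessary optimality conditions for OCPEC}

In this section $T=1$, and $U$ need not be compact. Let $(x^*,u^*)$ be feasible with $u^*\in L^\infty$. It is a \emph{$W^{1,1}$ local minimizer} if it is optimal among the feasible pairs whose arc is close to $x^*$ in $W^{1,1}$. A star denotes evaluation along $(x^*,u^*)$. Put
\[
F_j:=\{t:\xi_j(x^*(t))=0\}\quad(j\in P),\qquad F_j:=\{t:y_j^*(t)=0\}\quad(r_j=0).
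\]
A \emph{branch} is a family of measurable sets $K_j\subseteq F_j$, closed if $j\in P$, such that $(1-\one_{K_j}(t))_j\in\cK$ for almost every $t$. For $j\in P$ the zeros of $y_j^*$ outside $F_j$ are isolated, so $K_j=F_j$ is always a branch. Given a branch, let
\[
Y_j:=\{\eta\in W^{r_j,\infty}(0,1):\ \eta\ge0,\ \ \eta=0\text{ on }K_j,\ \ \eta\text{ and }y_j^*\text{ have the same jet at }0\}.
\]
For $r_j=0$ the conditions are understood almost everywhere, and there is no jet.

\begin{thm}\label{t:pmp}
Let Assumptions \ref{a:order} and \ref{a:cq} hold and let $E$ be convex. Let $(x^*,u^*)$ be a $W^{1,1}$ local minimizer with $u^*\in L^\infty$. For every branch there are $\lambda_0\ge0$, $c_0\in\R$, an arc $p$ and $\psi\in L^1(0,1;\R^d)$ such that, with
\[
\cH(t,x,u):=\langle p(t),\phi(x,u)\rangle+\langle\psi(t),w(x,u)\rangle,
\]
the following conditions hold:
\begin{itemize}
\item[\rm(i)] nontriviality: $(\lambda_0,p,\psi)\ne0$;
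\item[\rm(ii)] transversality: $-p(1)\in\lambda_0\nabla f(x^*(1))+\cN_E(x^*(1))$;
\item[\rm(iii)] the Euler conditions: $-\dot p=\nabla_x\cH^*$ and $\nabla_u\cH^*\in\cN_U(u^*)$ a.e.;
\item[\rm(iv)] complementary slackness: $\int_0^1\psi_j\,(\eta-y_j^*)^{(r_j)}dt\ge0$ for all $j$ and all $\eta\in Y_j$;
\item[\rm(v)] constancy of the Hamiltonian: for almost every $t$,
\[
\langle p,\dot x^*\rangle+\sum_{j\in P\setminus A(x^*(t))}\ \sum_{k=0}^{r_j-1}(-1)^k\psi_j^{(k)}\,(y_j^*)^{(r_j-k)}=c_0;
\]
\item[\rm(vi)] the Weierstrass condition: for almost every $t$ such that $t\in K_j$ for all $j\in A(x^*(t))$,
\[
\Big\langle p(t)+\sum_{j\in P}\psi_j(t)\nabla\xi_j^{r_j-1}(x^*(t)),\ q-\dot x^*(t)\Big\rangle\le0\qquad\forall q\in\cL(x^*(t)).
\]
\end{itemize}
For the branch $K_j=F_j$, condition {\rm(vi)} holds for almost every $t\in[0,1]$.
\end{thm}

For $j\in P$, condition (iv) implies that $\psi_j$ is a polynomial of degree less than $r_j$ on every interval where $y_j^*>0$. This gives meaning to (v). It also implies that $(-1)^{r_j}\psi_j^{(r_j)}$ is a nonnegative measure on $(0,1)\setminus K_j$. For $r_j=0$, it says that $\psi_j=0$ where $y_j^*>0$ and that $\psi_j\ge0$ off $K_j$.

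The proof uses two classical results.
\begin{itemize}
\item \emph{Robinson's theorem} \cite{Rob}. Let $\Lambda$ be a $C^1$ map between Banach spaces, defined near a point $\bar v$ of a closed convex set $\mathcal C$. If $0\in{\rm int}\,\Lambda'(\bar v)(\mathcal C-\bar v)$, then $\Lambda(\bar v)\in{\rm int}\,\Lambda(\mathcal C\cap W)$ for every neighborhood $W$ of $\bar v$.
\item \emph{The Yosida--Hewitt decomposition} \cite{YH}. Every $\Psi\in(L^\infty)^*$ is a sum $\psi+\Psi^s$ with $\psi\in L^1$, where for some sets $Z_k$ with ${\rm meas}\,Z_k\to0$ one has $\langle\Psi^s,a\rangle=\langle\Psi^s,a\one_{Z_k}\rangle$ for all $a$ and $k$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t:pmp}]
\emph{Step 1: variations.} A \emph{needle} consists of the following:
\begin{itemize}
\item a time $\tau\in(0,1)$ that is a nonisolated point of $K_j$ for every $j\in A(x^*(\tau))$, so that $x^*(\tau)$ is consistent;
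\item a map $\Gamma$ given by Lemma \ref{l:insert} at $x^*(\tau)$;
\item a smooth function $\kappa$, equal to one near $\tau$, supported in a compact subinterval of $(0,1)$ on which $y_j^*>0$ for all $j\in P\setminus A(x^*(\tau))$.
\end{itemize}
Fix a finite family $\mathcal F$ of needles $(\tau_i,\Gamma_i,\kappa_i)$, and let $r=\max_jr_j$. Our variables are a control $u\in L^\infty$ with values in $U$, functions $\eta_j\in Y_j$, durations $\eps_i\ge0$, slacks $e\in E$ and $a\ge0$, and a function $b\in C^r[0,1]$ that vanishes at $0$ together with its first $r$ derivatives. They range over a closed convex set $\mathcal C$. The reference point $\bar v$ is $(u,\eta,\eps,e,a,b)=(u^*,y^*,0,x^*(1),0,0)$.

Put $\theta(s):=\int_0^s(1+b)$ and $D:=(1+b)^{-1}d/ds$. Let $x$ solve $Dx=\phi(x,u)$, $x(0)=x_0$, with jumps $x_i^+=\Gamma_i(\eps_i,x_i^-)$ at the times $\tau_i$. Jumps at the same time are applied one after another. For $j\in P\setminus A(x^*(\tau_i))$ let
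\[
\zeta_{ij}(s):=\one_{\{s>\tau_i\}}\,\kappa_i(s)\sum_{k<r_j}\big[\xi_j^k(x_i^+)-\xi_j^k(x_i^-)\big]\frac{(\theta(s)-\theta(\tau_i))^k}{k!},
\]
and let $\zeta_{ij}:=0$ for all other $j$. With $\hat\eta_j:=\eta_j+\sum_i\zeta_{ij}$, define
\[
\Lambda:=\Big(\big(w_j(x,u)-D^{r_j}\hat\eta_j\big)_j,\ \ x(1)-e,\ \ \theta(1)+\sum_i\eps_i-1,\ \ f(x(1))+a-f(x^*(1))\Big),
\]
where derivatives are taken away from the $\tau_i$. Near $\bar v$, this is a $C^1$ map into $\mathcal Z:=L^\infty(0,1;\R^d)\times\R^{n+2}$, and $\Lambda(\bar v)=0$.

Suppose that the first three components of $\Lambda$ vanish at a point of $\mathcal C$ near $\bar v$. We claim that
\[
\xi_j(x)=(\hat\eta_j,D\hat\eta_j,\dots,D^{r_j-1}\hat\eta_j)\qquad(j\in P).
\]
This holds at $s=0$, and it propagates between jumps because both sides solve the same chain of integrators. Consider a jump at $\tau_i$. If $j\in A(x^*(\tau_i))$, then $\hat\eta_j=\eta_j$ near $\tau_i$, and its jet vanishes at $\tau_i$ because this zero is not isolated. Hence $\xi_j(x_i^-)=0$ for all these $j$, and Lemma \ref{l:insert}(b) gives $\xi_j(x_i^+)=0$. For the other $j\in P$, the function $\zeta_{ij}$ has exactly the required jump. This proves the claim.

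Thus $y(x,u)=\hat\eta$. Each $\hat\eta_j$ is nonnegative and vanishes on $K_j$, so $y(x,u)\in\cK$ a.e. Pass to the time $\theta$, and replace each jump by the trajectory of duration $\eps_i$ from Lemma \ref{l:insert}. The result is a feasible pair on $[0,1]$ with endpoint $x(1)$. Its arc tends to $x^*$ in $W^{1,1}$ as the variables tend to $\bar v$, as one sees by approximating $\dot x^*$ in $L^1$ by a continuous function.

By optimality, $\Lambda$ takes no value $(0,0,0,-\gamma)$ with $\gamma>0$ on $\mathcal C$ near $\bar v$. Robinson's theorem gives
\begin{equation}\label{noint}
0\notin{\rm int}\,\cA_{\mathcal F},\qquad\text{where }\cA_{\mathcal F}:=\Lambda'(\bar v)(\mathcal C-\bar v).
\end{equation}
Since $\Gamma_i(0,x)=x$, the set $\cA_{\mathcal F}$ is the sum of $\cA_\emptyset$ and one ray for each needle, and that ray depends only on the needle. Hence $\cA:=\bigcup_{\mathcal F}\cA_{\mathcal F}$ is convex and contains $0$.

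\emph{Step 2: separation.} Apply Lemma \ref{l:unif} to the essential range of $(x^*,u^*)$, and write $J_t,R_t$ for the resulting objects at time $t$. For $j\in P$, choose a smooth $\chi_j$ that is supported in $\{y_j^*>0\}$ and equals one on $\{y_j^*\ge\rho\}$. For $r_j=0$ let $\chi_j=1$. Let $I$ denote integration from $0$. For small $\beta\in L^\infty(0,1;\R^d)$, the variations
\[
\delta u(t)=R_t(\beta_{J_t}(t))-u^*(t),\qquad \delta\eta_j=-\chi_j\,I^{r_j}\big(\beta_j\one_{\{t:\,j\notin J_t\}}\big)
\]
define an element of $\mathcal C-\bar v$. Its image under $\Lambda'(\bar v)$ is a constant plus $M\beta$, where $M$ is linear and bounded.

Up to a compact operator, the first component of $M\beta$ has entries $\beta_j$ for $j\in J_t$, and $\beta_j$ plus a bounded linear function of $\beta_{J_t}$ for $j\notin J_t$. Indeed, the omitted terms contain $\delta x$ or at least one integration, so they are compact by the Arzel\`a--Ascoli theorem. The remaining triangular operator is invertible. Hence $M$ is Fredholm. Its range $\mathcal Z_0$ is closed and of finite codimension, and $\cA_\emptyset$ contains a translate of a ball of $\mathcal Z_0$.

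If the image of $\cA$ in $\mathcal Z/\mathcal Z_0$ has empty interior, a nonzero continuous functional vanishes on $\cA$. Otherwise, by convexity, some $\cA_{\mathcal F}$ has an interior point $z_0$. In that case $0\notin{\rm int}\,\cA$. If it were interior, a larger family would also give a small negative multiple of $z_0$, contradicting \eqref{noint}.

In both cases there is a nonzero functional $(-\Psi,\nu,c_0,\lambda_0)\in\mathcal Z^*$ that is nonnegative on $\cA$. Varying $a$, $e$ and $\eta$ gives $\lambda_0\ge0$, $\nu\in\cN_E(x^*(1))$ and
\begin{equation}\label{Yineq}
\langle\Psi_j,(\eta-y_j^*)^{(r_j)}\rangle\ge0\qquad\forall\eta\in Y_j.
\end{equation}

\emph{Step 3: $\Psi$ is integrable.} Write $\Psi=\psi+\Psi^s$, with sets $Z_k$ as above. We first show that, for every $j$,
\begin{equation}\label{sing}
\langle\Psi_j^s,a\rangle=0\quad\text{if $a\in L^\infty$ vanishes off }\{y_j^*\ge\rho\},\qquad\text{and}\qquad\langle\Psi_j^s,w_j^*\rangle=0.
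\end{equation}
If $r_j=0$, use $\eta=y_j^*\pm a\one_{Z_k}$ with $|a|\le y_j^*$ in \eqref{Yineq}, and let $k\to\infty$.

Now let $r_j\ge1$, and let $a\in L^\infty$ vanish near $F_j$. Choose a smooth $\chi$, with $0\le\chi\le1$, that vanishes near $F_j$ and satisfies $\chi a=a$. Put $\zeta_k:=\chi I^{r_j}(a\one_{Z_k})$. Then $\zeta_k^{(r_j)}-a\one_{Z_k}\to0$ in $L^\infty$, and
\[
y_j^*\pm\zeta_k+\alpha_k\chi t^{r_j}\in Y_j\qquad\text{for suitable }\alpha_k\downarrow0.
\]
Away from $t=0$, nonnegativity holds because $|\zeta_k|\le o(1)\chi$. Near $t=0$, either $\chi=0$, or $0\notin F_j$. In the latter case $y_j^*$ is bounded below there by a positive multiple of $t^{r_j-1}$, while $|\zeta_k|\le\|a\|_\infty t^{r_j}$. Letting $k\to\infty$ in \eqref{Yineq} gives $\langle\Psi_j^s,a\rangle=0$ for every $a$ that vanishes near $F_j$. This proves the first half of \eqref{sing}, and all of it if $F_j=\emptyset$.

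For the second half, take smooth functions $0\le\chi_h\le1$ that equal one within distance $h$ of $F_j$, vanish beyond distance $3h$, and satisfy $|\chi_h^{(k)}|\le Ch^{-k}$. Taylor's formula gives
\[
|(y_j^*)^{(k)}(t)|\le C\,{\rm dist}(t,F_j)^{r_j-k}\qquad(k<r_j).
\]
Hence $a_h:=(\chi_hy_j^*)^{(r_j)}$ is bounded uniformly in $h$. It tends to zero almost everywhere, since $w_j^*=0$ a.e. on $F_j$. For small $h$ we have $(1\pm\chi_h)y_j^*\in Y_j$, so $\langle\Psi_j,a_h\rangle=0$. As $a_h-w_j^*$ vanishes near $F_j$, we get
\[
\langle\Psi_j^s,w_j^*\rangle=\langle\Psi_j^s,a_h\rangle=-\int_0^1\psi_ja_h\,dt\to0.
\]
This proves \eqref{sing}.

Now use the variation $\delta u=\one_{Z_k}(R_t(\beta_{J_t})-u^*)$ alone, with $\|\beta\|_\infty\le\delta$. The corresponding $\delta x$ tends to zero uniformly. In the limit we obtain
\[
\big\langle\Psi^s,(\nabla_uw^*)^\top(R_t(\beta_{J_t})-u^*)\big\rangle\le0.
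\]
The $j$th entry of this argument equals $\beta_j-w_j^*$ off $\{y_j^*\ge\rho\}$. So \eqref{sing} gives $\langle\Psi^s,\beta\rangle\le0$ for all such $\beta$. Hence $\Psi^s=0$, and \eqref{Yineq} becomes (iv).

\emph{Step 4: the remaining conditions.} Define $p$ by $-\dot p=\nabla_x\cH^*$ and $-p(1)=\lambda_0\nabla f(x^*(1))+\nu$. Then (ii) holds. Integrating $\frac{d}{dt}\langle p,\delta x\rangle$ eliminates $\delta x$ from the separation inequality. For a variation of $u$ alone, what remains is $\int\langle\nabla_u\cH^*,u-u^*\rangle\,dt\le0$. This gives (iii).

The derivative of $D^{r_j}y_j^*$ in the direction $b$ is $-\sum_{k<r_j}\big(b\,(y_j^*)^{(r_j-k)}\big)^{(k)}$. Hence, for all $b\in C_c^\infty(0,1)$,
\begin{equation}\label{time}
\int_0^1b\,\big(\langle p,\dot x^*\rangle-c_0\big)dt+\sum_{j\in P}\sum_{k<r_j}\int_0^1\psi_j\big(b\,(y_j^*)^{(r_j-k)}\big)^{(k)}dt=0.
\end{equation}
Let $b$ be a mollifier of width $h$ centred at $\tau$. Choose $\tau$ to be a Lebesgue point of $\dot x^*$, $\psi_j$ and $\psi_jw_j^*$, at which \eqref{small} holds for $x^*$ and $w_j^*(\tau)=0$ for $j\in A(x^*(\tau))$. Almost every $\tau$ has these properties.

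For $j\in A(x^*(\tau))$, the terms in \eqref{time} are combinations of the integrals $\int\psi_jb^{(k)}(y_j^*)^{(r_j-k)}$ with $k<r_j$. For $k=0$, the integral tends to $\psi_j(\tau)w_j^*(\tau)=0$. For $k\ge1$, it is $O(h)\cdot O(h^{-1-k})\cdot o(h^k)=o(1)$. For the other $j\in P$, the function $\psi_j$ is a polynomial near $\tau$, and we integrate by parts. Letting $h\to0$ gives (v).

If $(\lambda_0,p,\psi)=0$, then $\nu=0$, and $c_0=0$ by (v). This is impossible, so (i) holds.

Finally, take a needle at $\tau$, and let $q=\partial_\eps\Gamma(0,x^*(\tau))$. For $j\in P\setminus A(x^*(\tau))$, let $\zeta_j$ be the derivative at $\bar v$ of its correction term with respect to $\eps$. The separation inequality reads
\[
\langle p(\tau),q\rangle-\sum_{j\in P\setminus A(x^*(\tau))}\int_\tau^1\psi_j\zeta_j^{(r_j)}dt\le c_0.
\]
Since $\psi_j$ is a polynomial of degree less than $r_j$ on the support of $\zeta_j$,
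\[
-\int_\tau^1\psi_j\zeta_j^{(r_j)}dt=\sum_{k<r_j}(-1)^k\psi_j^{(k)}(\tau)\,\big\langle\nabla\xi_j^{r_j-1-k}(x^*(\tau)),q\big\rangle.
\]
By \eqref{tang}, the terms with $k\ge1$ are the same as in (v). Subtracting (v) gives the inequality in (vi) for this $q$, because the indices $j\in A(x^*(\tau))$ contribute nothing to it. By Lemma \ref{l:insert}, such vectors $q$ are dense in $\cL(x^*(\tau))$. Each $K_j$ has only countably many isolated points, so (vi) follows.
\end{proof}

\begin{rem}
The loop hull cannot be replaced by the velocity set in (vi). In Example \ref{e:gap}, the zero pair is optimal and $p_2\equiv-\lambda_0$. A Weierstrass condition over $V(0)$ would read
\[
(p_1+\psi_1)u_1+\lambda_0u_1u_2\le0\qquad\forall u\in[-1,1]\times[0,1].
\]
This forces $\lambda_0=0$, and then (ii) and (iii) give $p=0$ and $\psi=0$. For the same reason, the conclusion of \cite[Theorem 3.1]{GY} fails in this example, where the bounded slope condition is violated.
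\end{rem}

\begin{rem}
Let $U=\R^m$ and $K_j=F_j$. Suppose that both members of a complementarity pair have order zero and vanish at time $t$, and let $j$ be one of them. Consider constant loops near $u^*(t)$ that raise $w_j$ and keep the other active $w_k$ at zero. For almost every such $t$, (iii), (iv) and (vi) give $\psi_j(t)\ge0$. When all orders are zero, we thus recover, for the present class of problems, the strong stationarity of \cite[Theorem 3.3]{GY}.

If also $E=\R^n$ and the gradients $\nabla_uw_j$, $j\in P\cup J(x,u)$, are linearly independent on $S$, then $\lambda_0>0$. Indeed, (iii) then gives $\|\psi\|\le C\|p\|$, so $p(1)=0$ would force $p=0$ and $\psi=0$.
\end{rem}

\section{A linear example}

For constraints of order zero, the Weierstrass condition is a finite-dimensional MPEC. One may hope for a similar finite description of (vi), or for a finite test of existence. We show that neither is possible, even for linear data.

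The following problem is undecidable; see \cite[Theorem 6]{Rote}, which refines \cite{Hir}. Fix $\pi=e_2$ and $\varrho=e_1-\frac1{20}(1,\dots,1)$ in $\R^{20}$, where $e_k$ is the $k$th unit vector.
\begin{quote}
(PFA) Given two rational column-stochastic $20\times20$ matrices $M_1,M_2$, is there a finite product $\Pi$ of them with $\langle\varrho,\Pi\pi\rangle>0$?
\end{quote}
Reductions from such problems were used in control theory by Blondel and Tsitsiklis \cite{BT}. We let complementarity act as a test for zero on continuous counters, a known source of undecidability \cite{BlH}. The new point is that the reduction must survive the addition of the controls required by Assumption \ref{a:cq}, which can move every counter in every direction.

\begin{thm}\label{t:undec}
There is an explicit class of OCPECs of one fixed size with the following properties. The maps $\phi,f,G,H$ are linear with rational coefficients, $U$ is a polytope, $E$ is a subspace, and $x_0=0$. All orders are at most one, Assumptions \ref{a:order} and \ref{a:cq} hold, and the zero pair is feasible. In this class the following statements are equivalent, and no algorithm decides them:
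\begin{itemize}
\item[\rm(a)] an optimal control exists;
\item[\rm(b)] the zero pair is optimal;
\item[\rm(c)] $\langle\nabla f,q\rangle\ge0$ for all $q\in\cL(0)$.
\end{itemize}
Statement {\rm(c)} is condition {\rm(vi)} at the zero pair, for $K_j=F_j$ and for multipliers satisfying {\rm(ii)} and {\rm(iii)} with $\lambda_0=1$.
\end{thm}
\begin{proof}
\emph{The problem.} The state consists of a cost coordinate and a vector $z=(z^{\rm a},z^0,z^1,z^2,z^{\rm c})\in\R^{100}$, with five blocks in $\R^{20}$. We define $141$ \emph{moves} $\mu$. Each has a direction $v_\mu\in\R^{100}$, a price $\gamma_\mu$ and one or two open blocks. In the table, $k=1,\dots,20$.
\begin{center}
\begin{tabular}{lcc}
direction & price & open blocks\\ \hline
add $\pi$ to block a & $0$ & a\\
remove $e_k$ from block a, add it to block $i\in\{0,1,2\}$ & $0$ & a, $i$\\
remove $e_k$ from block $i\in\{1,2\}$, add $M_ie_k$ to block c & $0$ & $i$, c\\
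remove $e_k$ from block c, add it to block a & $0$ & c, a\\
remove $e_k$ from block $0$ & $-\varrho_k$ & $0$
\end{tabular}
\end{center}
Let $I_\mu$ be the set of coordinates outside the open blocks of $\mu$. Note that $1\le\|v_\mu\|_1\le2$ and $|\gamma_\mu|\le1$.

The polytope $U$ consists of the controls $a_\mu,\sigma\in[0,1]$, $\omega_j\in[-\sigma,\sigma]$ and $\lambda_j,b_\mu,c_\mu\in[-1,1]$ that satisfy
\[
a_\mu\le\sigma+\lambda_j\quad(j\in I_\mu),\qquad a_\mu\le\sigma+b_\mu,\qquad a_{\mu'}\le\sigma+c_\mu\quad(\mu'\ne\mu).
\]
With $N:=382$, the problem is
\begin{align*}
\min\quad&\mathcal J+\int_0^1\sum_jz_j\,dt,\qquad\text{where }\mathcal J:=\int_0^1\Big(\sum_\mu a_\mu\gamma_\mu+4N\sigma\Big)dt,\\
{\rm s.t.}\quad&\dot z=\sum_\mu a_\mu v_\mu+\omega,\qquad 0\le z\perp\lambda\ge0,\qquad 0\le b\perp c\ge0,\qquad z(0)=z(1)=0.
\end{align*}
Here $w=(\dot z,\lambda,b,c)$ is linear in the control. For $a=0$ and $\sigma=1$ it fills a cube about the origin, so Assumption \ref{a:cq} holds.

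Suppose that $a_\mu>\sigma$ at a feasible point. Then $\lambda_j>0$ for $j\in I_\mu$, and $b_\mu>0$. Complementarity gives
\begin{equation}\label{mode}
z_{I_\mu}=0,\qquad a_{\mu'}\le\sigma\quad(\mu'\ne\mu),\qquad \|\dot z-a_\mu v_\mu\|_1\le N\sigma.
\end{equation}
If no such $\mu$ exists, then $\|\dot z\|_1\le N\sigma$.

The feasible controls are exactly the controls of loops at the origin, and their mean velocities are $(0,\mathcal J)$. Hence (c) says that $\mathcal J\ge0$ for every feasible pair. The cost component of $p$ is the constant $-\lambda_0$, which gives the last assertion of the theorem.

\emph{If the answer to {\rm(PFA)} is no, then {\rm(a)}, {\rm(b)} and {\rm(c)} hold.} For $\zeta\in\R^{20}$, let
\[
\varphi(\zeta):=\sup_\Pi\langle\varrho,\Pi\zeta\rangle,\qquad \varphi_0(\zeta):=\langle\varrho,\zeta\rangle,\qquad \varphi_i(\zeta):=\varphi(M_i\zeta)\quad(i=1,2),
\]
where the supremum includes the empty product. These functions are sublinear and $1$-Lipschitz for $\|\cdot\|_1$. Moreover $\varphi_i\le\varphi$ for $i=0,1,2$, and $\varphi(\pi)\le0$. On the subspaces where only the indicated blocks may be nonzero, define
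\[
\Phi(z):=\begin{cases}
\max\{\varphi_i(z^{\rm a}+z^i),\ \varphi(z^{\rm a}+z^i)-2\|z^i\|_1\}&\text{blocks a and }i\in\{0,1,2\},\\
\varphi(M_iz^i+z^{\rm c})&\text{blocks }i\in\{1,2\}\text{ and c},\\
\varphi(z^{\rm c}+z^{\rm a})&\text{blocks c and a}.
\end{cases}
\]
The formulas agree on the intersections. They give $\varphi$ on block a, $\varphi$ on block c, and $\varphi_i$ on block $i$. Each formula is $3$-Lipschitz for $\|\cdot\|_1$. Two points in different subspaces can be joined through their projections onto the intersection without increasing the $\ell^1$ length. So $\Phi$ is $3$-Lipschitz on the union, and we extend it to $\R^{100}$ with the same constant. Inspection of the five kinds of moves gives
\[
\Phi(z+tv_\mu)\le\Phi(z)+t\gamma_\mu\qquad\text{whenever }z\ge0,\ z_{I_\mu}=0,\ t\ge0.
\]
For the first kind, this uses sublinearity and $\varphi(\pi)\le0$. By \eqref{mode} and the line following it, every feasible pair satisfies
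\[
\frac{d}{dt}\Phi(z(t))\le\sum_\mu a_\mu\gamma_\mu+(3N+141)\sigma\le\sum_\mu a_\mu\gamma_\mu+4N\sigma\quad\text{a.e.}
\]
Integration gives $\mathcal J\ge0$. So (c) holds, and the zero pair is optimal.

\emph{If the answer is yes, then {\rm(a)}, {\rm(b)} and {\rm(c)} fail.} While $z_{I_\mu}=0$, the move $\mu$ can be executed alone. To do so, set $a_\mu=b_\mu=1$, $c_{\mu'}=1$ for $\mu'\ne\mu$, and $\lambda_j=1$ for $j\in I_\mu$, and set all other controls to zero.

Let $\langle\varrho,\Pi\pi\rangle>0$. Load $\theta\pi$ into block a. For each factor $M_i$ of $\Pi$, from right to left, transfer the whole content from a to $i$, then to c, and then back to a. Finally transfer it to block $0$ and remove it. Choose $\theta>0$ so that this takes unit time. We obtain a feasible pair with $\mathcal J=-\theta\langle\varrho,\Pi\pi\rangle<0$. So (c) fails.

Let $\mathcal J_*<0$ be the infimum of $\mathcal J$ over the feasible pairs. Repeating a feasible control $k$ times on $[0,1]$ leaves $\mathcal J$ unchanged and divides $\|z\|_\infty$ by $k$. Hence the value of the problem is $\mathcal J_*$, and (b) fails.

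An optimal pair would have $z\equiv0$ and $\mathcal J=\mathcal J_*<0$. But if $\dot z=0$, then \eqref{mode} gives $\sum_\mu a_\mu\le(N+141)\sigma$, so $\mathcal J\ge0$. Hence (a) fails.
\end{proof}

The first-order theory of the real numbers is decidable, by Tarski's theorem. It follows that neither existence nor condition (vi) is equivalent, for all linear OCPECs of this size, to the solvability of a finite system of rational polynomial equations and inequalities in the data and finitely many multipliers.

\end{document}
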